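# Just Beyond Plurality: Optimal Deterministic Voting with Few Possible Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lowest utilitarian distortion achievable with $m$ alternatives when every voter must cast one of $k$ possible ballots. Valuations are unit-sum, the number of voters is unrestricted, all voters answer the same query, and elicitation and aggregation are deterministic but otherwise arbitrary.

For $k=m$, plurality is exactly optimal, with distortion $m^2/2+1$. For $k=\lceil cm\rceil$ with fixed $c\ge1$, the optimum is $\Theta(m^{1+1/\lfloor c\rfloor})$. Thus $1.99m$ ballots still force quadratic distortion, and the PREFTHRESHOLD rule of Mandal, Procaccia, Shah and Woodruff is optimal up to a constant factor when it asks for one alternative and a fixed number of intensity levels. With a growing number of levels it can lose a factor of order $\sqrt{\log m}$. We give a descending-price rule that is optimal up to an absolute constant for $k=\ell m$ and every integer $\ell\le\ln^2m$. Finally, for $k=\lceil m^x\rceil$ with fixed non-integer $x>1$, the optimum is $(1+o(1))\,m/\lfloor x\rfloor$.

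## 1 Introduction

Many elections ask very little of a voter: she names one alternative, or a few, and perhaps says how strongly she feels. The cost of this simplicity can be measured by *distortion* [3], the worst-case factor by which the winner's social welfare falls short of the optimum.

Mandal, Procaccia, Shah and Woodruff [1] proposed optimizing the ballot itself, together with the way ballots are counted. Their results reveal an abrupt change for deterministic rules near $\log m$ bits per voter. With fewer than $m$ possible ballots, distortion is unbounded. With exactly $m$, it is $\Omega(m^2)$. With $\ell m$ ballots, their rule PREFTHRESHOLD$_{1,\ell}$ asks for a favorite alternative and one of $\ell$ intensity levels, and has distortion $O(m^{1+1/\ell})$. A single extra bit thus saves a factor of $\sqrt m$.

Could a better use of that bit save more? Could a fraction of a bit save anything? Later work determined the number of bits needed for a given distortion up to logarithmic factors [2], but this does not answer either question. The entire descent from infinite to linear distortion takes place within $\log\log m+O(1)$ bits of plurality. To see it, one must count ballots rather than bits. We therefore ask:

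*What is the lowest distortion $D(m,k)$ of a deterministic voting rule with $k$ possible ballots, when $k$ is at most polynomial in $m$?*

### 1.1 Our Results

Table 1 lists our answers. Each lower bound holds for every deterministic query common to all voters and every deterministic aggregation rule, with no restriction on the number of voters. To our knowledge, no superlinear lower bound on $D(m,k)$ was previously known for any $k>m$.

**Table 1:** Optimal deterministic distortion. Here $\ell,j,t$ are integers, and asymptotics are as $m\to\infty$.

| Number of ballots $k$ | $D(m,k)$ | Theorem |
|---|---|---|
| $m$ | exactly $m^2/2+1$ | 3 |
| $\ell m-j$, with $\ell\ge2$ fixed and $0\le j<m$ | $\Theta\big(m^{1+1/\ell}+j^{1+1/(\ell-1)}\big)$ | 5 |
| $\ell m$, with $1\le \ell\le\ln^2m$ | $\Theta\big(m^{1+1/\ell}/(1+\min\{\ell,(\ln m)/\ell\})\big)$ | 4(a) |
| $\ell m$, with $\ell\to\infty$ and $\ell\le\sqrt{\ln m}$ | $(e+o(1))\,m^{1+1/\ell}/\ell$ | 4(b) |
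| $\ell m$, with $\ell/\sqrt{\ln m}\to\infty$ and $\ell\le\ln^2m$ | $(1+o(1))\,\ell m\,(m^{1/\ell}-1)/\ln m$ | 4(c) |
| $(m\ln^2m)^t\le k\le(m/\ln^2m)^{t+1}$, with $t\ge1$ fixed | $(1+o(1))\,m/t$ | 6 |

The frontier consists of two staircases joined by a smooth curve. In the first staircase, the exponent of $m$ drops only when almost every alternative can be given another ballot. In the second, the leading constant drops only when there are nearly enough ballots to name another alternative.

Between them lies a new rule, DUTCH, which offers the alternatives cyclically at falling prices until the voter accepts one. It attains all three rows for $k=\ell m$. For example, with $m\lceil\ln m\rceil$ ballots its distortion is $(e-1+o(1))m$, and no deterministic rule has a smaller leading constant.

### 1.2 Related Work

The closest work is [1]. We sharpen the deterministic-aggregation part of its Theorem 4 and extend it beyond $m$ ballots. The rules behind our Theorem 2(b,c) are variants of its PREFTHRESHOLD. Mandal, Shah and Woodruff [2] show that distortion $d$ takes $\tilde\Theta(m/d)$ bits with deterministic elicitation and $\tilde\Theta(m/d^3)$ bits with randomized elicitation. All rows of Table 1 use $\Theta(\log m)$ bits, so even bounds tight up to a constant factor in the number of bits would not separate them.

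Plurality has distortion $O(m^2)$ [4], which is asymptotically optimal among deterministic ordinal rules [5]. Other tradeoffs with distortion concern value queries added to full rankings [6, 7, 8], multiple approval thresholds [9], and short ballots under metric preferences [10]. These results either allow far more than polynomially many ballots or use a different preference model.

Two of our ingredients have precedents. Staggered thresholds appear in the bounded-communication auctions of Blumrosen, Nisan and Segal [11], and randomly shifted geometric thresholds are used for matching in [8]. Both vary thresholds across agents, whereas DUTCH varies them across alternatives. Our lower bounds use the fact that a large family of sets covers most of its universe, a standard device for set disjointness (see, e.g., [12]).

## 2 Model

We use the deterministic case of the model of [1]. Let $A=[m]$ be the set of alternatives, with $m\ge2$.

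**Valuations:** Voter $i$ has a valuation $v_i$ in the simplex $\Delta^m=\{v\in\mathbb R_+^m:\sum_av(a)=1\}$. The social welfare of $a$ is $\mathrm{sw}(a)=\sum_iv_i(a)$.

**Voting rule:** An *elicitation rule* partitions $\Delta^m$ into finitely many nonempty parts, which we call *ballots*. Each voter casts the ballot containing her valuation, so $k$ ballots cost $\log_2k$ bits. An *aggregation rule* maps every finite sequence of ballots to a winner. Ballots need not be convex, and aggregation need not be anonymous or neutral.

**Distortion:** The distortion of a rule is the supremum of $\max_b\mathrm{sw}(b)/\mathrm{sw}(\text{winner})$ over all numbers of voters and all valuations. We write $D(m,k)$ for its infimum over rules with at most $k$ ballots.

## 3 Upper Bounds

Our rules credit alternatives with value that a ballot certifies, and elect an alternative with the most credit. The following lemma bounds their distortion. All proofs appear in the supplementary material below.

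**Lemma 1.** *Suppose each ballot $P$ has a score vector $x_P$ with $0\le x_P\le v$ for all $v\in P$. Suppose also that numbers $\lambda_{a,b}\ge0$ satisfy $v(b)\le\sum_a\lambda_{a,b}\,x_P(a)$ for all $P$, all $v\in P$ and all $b$. Then electing an alternative of highest total score has distortion at most $\max_b\sum_a\lambda_{a,b}$.*

### 3.1 Descending Prices

PREFTHRESHOLD$_{1,\ell}$ uses the same thresholds for all alternatives, so there are utility levels at which all of them are badly underestimated. Algorithm 1 staggers the thresholds.

---

**ALGORITHM 1:** DUTCH$_\ell$, where $\ell\in\mathbb N$

**Elicitation Rule:**

- Set $\sigma=\min\{\ell,(\ln m)/\ell\}$ and $\gamma=(\ln m+\sigma)/\ell$.
- Define prices $\pi_{p,a}=\exp\big(-p\gamma+\sigma(1-a/m)\big)$.
- The voter reports the lexicographically first pair $(p,a)\in[\ell]\times[m]$ with $v(a)\ge\pi_{p,a}$.

**Aggregation Rule:**

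- Each report $(p,a)$ adds $\pi_{p,a}$ to the score of $a$. An alternative of highest score wins.

---

Every price in the last pass is at most $1/m$, so the voter always has a pair to report.

**Theorem 1.** *DUTCH$_\ell$ uses at most $\ell m$ ballots and has distortion at most*
$$(m+\sigma)\,m^{1/\ell}\,e^{\sigma/\ell}\,\frac{1-e^{-\sigma}}{\sigma}.$$

By comparison, PREFTHRESHOLD$_{1,\ell}$ has distortion at least $(m-2)m^{1/\ell}/2$ whenever $m^{1/\ell}>2$. To see this, let $m-1$ voters name distinct alternatives, all at the highest level, which starts at $m^{-1/\ell}$. The winner's supporter may value it at just over $m^{-1/\ell}$, while every other voter splits her value almost evenly between her favorite and the unnamed alternative. At $\ell=\lceil\sqrt{\ln m}\rceil$, DUTCH is therefore better by a factor of order $\sqrt{\ln m}$.

### 3.2 Other Numbers of Ballots

The remaining upper bounds come from plurality, from giving $j$ alternatives one intensity level fewer than the rest, and from reporting $t$ favorites with accurate values.

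**Theorem 2.**

- *(a) $D(m,m)\le m^2/2+1$.*
- *(b) For integers $\ell\ge2$ and $0\le j<m$, we have $D(m,\ell m-j)\le2m^{1+1/\ell}+2j^{1+1/(\ell-1)}$.*
- *(c) For fixed $t\in\mathbb N$ and $k\ge(m\ln^2m)^t$, we have $D(m,k)\le(1+o(1))\,m/t$.*

## 4 A Direct Lower Bound for $m$ Ballots

For all lower bounds, fix a rule with finite distortion $d$. The next lemma lets us use real weights on ballots and valuations in the closure $\overline P$ of a ballot $P$.

**Lemma 2.** *For any ballots $P_1,\dots,P_q$ and weights $w_1,\dots,w_q>0$, there is an alternative $c$ such that*
$$\sum_iw_iv_i(b)\le d\sum_iw_iv_i(c)\qquad\text{for all } b\in A \text{ and all choices of } v_i\in\overline{P_i}.$$

Define the *core* and the *floor* of a ballot $P$ by
$$K_P=\Big\{a:\inf_{v\in P}v(a)>0\Big\},\qquad \mu(P)=\max_a\inf_{v\in P}v(a).$$
Lemma 2 with $q=1$ gives $\mu(P)\ge1/(md)$. Thus every core is nonempty. It is also contained in the support of every valuation in its ballot.

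With only $m$ ballots, the cores must be the $m$ singletons. A topological argument then finds one valuation in the closure of every ballot, which the adversary assigns to the winner's supporters.

**Theorem 3.** *For every $m\ge2$, we have $D(m,m)=m^2/2+1$, and plurality attains this value.*

## 5 Lower Bounds Through Uniform Valuations

With more ballots, a rule has two further options. A ballot can certify value for several alternatives at once, or it can reveal that many alternatives have low value. We must control both effects without any structural assumption on the ballots.

### 5.1 Setup

Say that a nonempty set $S\subseteq A$ *belongs to* ballot $P$ if the uniform valuation on $S$ lies in $P$. In that case,
$$K_P\subseteq S\qquad\text{and}\qquad\mu(P)\le1/|S|.\tag{1}$$

Fix $0<\delta\le1/100$ and $s,t\in\mathbb N$. A nonempty family $\mathcal F$ of $s$-subsets of $U\subseteq A$ is *broad in $U$* if:

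- all its members belong to one ballot, whose core has at most $t$ elements; and
- every subfamily with at least $|\mathcal F|/2$ members covers all but at most $\delta^2m$ elements of $U$.

### 5.2 From Broad Families to Floors

From broad families we select many ballots with disjoint cores. Whichever alternative wins, nearly all of these ballots can conceal support for one common challenger while giving the winner nothing.

**Lemma 3.** *Suppose $s\le\delta^2m/2$ and $m\ge2t/\delta$, and every $U$ with $|U|\ge\delta m$ has a broad family. Then there is a set $\mathcal B$ of at least $(1-6\delta)m/t$ ballots, each with floor at most $1/s$, such that*
$$\sum_{P\in\mathcal B}\frac1{\mu(P)}\le sd.$$

When the number of ballots is close to linear, broad families exist at almost every scale. The lower limit on $s$ below does not depend on $m$, which avoids a logarithmic loss in the final bounds.

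**Lemma 4.** *Suppose there are at most $\ell m$ ballots, where $\ell\ge1$. Let $h=\ell/\delta$, $t=1$, and $h^5\le s\le m/h^5$. Then the hypotheses of Lemma 3 hold.*

### 5.3 Lower Bounds on Distortion

Together, the lemmas say that at every such scale $s$, nearly $m$ ballots have floors that are at most $1/s$ but, on average, not much smaller. Sorting the floors turns this into a recurrence, which leads to bounds matching Theorem 1.

**Theorem 4.** *Let $1\le\ell\le\ln^2m$ be an integer, and let $\sigma=\min\{\ell,(\ln m)/\ell\}$.*

- *(a) With absolute constants, $D(m,\ell m)=\Theta\big(m^{1+1/\ell}/(1+\sigma)\big)$.*
- *(b) If $\ell\to\infty$ and $\ell\le\sqrt{\ln m}$, then $D(m,\ell m)=(e+o(1))\,m^{1+1/\ell}/\ell$.*
- *(c) If $\ell/\sqrt{\ln m}\to\infty$, then $D(m,\ell m)=(1+o(1))\,\ell m(m^{1/\ell}-1)/\ln m$.*

In particular, distortion $O(m)$ requires $\Omega(m\log m)$ ballots, and $O(m\log m)$ suffice.

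When $k$ is not a multiple of $m$, the adversary can also confine the election to the alternatives with the fewest ballots.

**Theorem 5.** *Fix an integer $\ell\ge2$. For all $m$ and $0\le j<m$,*
$$D(m,\ell m-j)=\Theta\big(m^{1+1/\ell}+j^{1+1/(\ell-1)}\big),$$
*with constants depending only on $\ell$.*

For example, $D(m,2m-j)=\Theta(m^{3/2}+j^2)$. The first extra bit has its full effect only when the number of missing ballots is $O(m^{3/4})$.

Finally, allowing larger cores in Lemma 3 gives the second staircase.

**Theorem 6.** *Fix $t\in\mathbb N$. If $(m\ln^2m)^t\le k\le(m/\ln^2m)^{t+1}$, then $D(m,k)=(1+o(1))\,m/t$.*

## 6 Discussion

In the ranges of Table 1, arbitrary encodings do essentially no better than ballots that are easy to explain: name a favorite with an intensity, accept the first good enough offer, or rate a few favorites.

Some questions remain. We have not determined the leading constant for fixed $\ell\ge2$, where our proof gives a very small one, or for $\ell\sim C\sqrt{\ln m}$ with $C>1$. Theorem 6 also leaves a window of polylogarithmic width around each of $m^2,m^3,\dots$. *How does the leading constant fall from $1/t$ to $1/(t+1)$ inside these windows?*

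Our lower bounds use determinism essentially, since a rule that outputs a lottery can have finite distortion and ballots with empty cores. They also assume a common query. It would be interesting to know whether the first staircase survives when different voters receive different queries.

# Supplementary Material

## A Upper Bounds

**Proof of Lemma 1.** Let $X(a)$ be the total score of $a$, and let $c$ be the winner. Summing over voters gives
$$\mathrm{sw}(b)\le\sum_a\lambda_{a,b}X(a)\le X(c)\sum_a\lambda_{a,b}\le\mathrm{sw}(c)\sum_a\lambda_{a,b}.\qquad\square$$

**Proof of Theorem 1.** Note that $\gamma\ge\sigma$. Suppose a voter reports $(p,a)$. For $b\in A$, let $r=(b-a)\bmod m\in\{0,\dots,m-1\}$. We claim that $v(b)\le e^{\gamma-\sigma r/m}\pi_{p,a}$.

If $b\ge a$, then $v(b)\le\pi_{p-1,b}=e^{\gamma-\sigma r/m}\pi_{p,a}$. For $p\ge2$ this holds because she rejected $(p-1,b)$, and for $p=1$ because $\pi_{0,b}\ge1$. If $b<a$, she rejected $(p,b)$, so $v(b)<\pi_{p,b}=e^{\sigma-\sigma r/m}\pi_{p,a}$. This proves the claim.

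By Lemma 1, the distortion is at most
$$e^\gamma\sum_{r=0}^{m-1}e^{-\sigma r/m}=e^\gamma\,\frac{1-e^{-\sigma}}{1-e^{-\sigma/m}}\le e^\gamma(1-e^{-\sigma})\Big(1+\frac m\sigma\Big).$$
Substitute $e^\gamma=m^{1/\ell}e^{\sigma/\ell}$. $\square$

**Proof of Theorem 2.** (a) This is the standard analysis of plurality [4], with constants tracked. Let $n_a$ of the $n$ voters name $a$, and let $c$ win. Then $\mathrm{sw}(c)\ge n_c/m\ge n/m^2$. For $b\ne c$, the voters naming $c$ contribute at most $\mathrm{sw}(c)$ to $\mathrm{sw}(b)$. The others contribute at most $n_b+(n-n_b-n_c)/2\le n/2$. Hence $\mathrm{sw}(b)/\mathrm{sw}(c)\le1+m^2/2$.

(b) Fix $B\subseteq A$ with $|B|=j$. Assign numbers of levels and cutoffs as follows:

- for $a\notin B$, let $\ell_a=\ell$ and $\theta_a=1/(2m)$;
- for $a\in B$, let $\ell_a=\ell-1$ and $\theta_a=\min\{1/(2j),\,m^{-1+1/\ell}\}\ge1/(2m)$.

Call $a$ *eligible* if $v(a)\ge\theta_a$. Some alternative is eligible, because $\sum_a\theta_a\le1$. Split $[\theta_a,1]$ into $\ell_a$ intervals, each with endpoint ratio $R_a=\theta_a^{-1/\ell_a}$. The voter names her favorite eligible alternative $a$ and the interval containing $v(a)$. The lower endpoint $x$ of that interval is credited to $a$. There are at most $\ell m-j$ ballots.

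An eligible $b$ has $v(b)\le v(a)\le R_ax$. An ineligible $b$ has $v(b)<\theta_b$, which is at most $x$ if $a\in B$, and at most $2m^{1/\ell}x$ otherwise. Moreover, $R_a\le2m^{1/\ell}$ for $a\notin B$, and $R_a=\max\{(2j)^{1/(\ell-1)},m^{1/\ell}\}$ for $a\in B$. Apply Lemma 1 with $\lambda_{a,b}=2m^{1/\ell}$ for $a\notin B$ and $\lambda_{a,b}=R_a$ for $a\in B$.

(c) Fix $\varepsilon\in(0,1)$. The voter reports her $t$ favorites, rounding each value down to the grid $\{0\}\cup\{(1+\varepsilon)^i\varepsilon/m:i\ge0\}$. The grid has $O(\ln m)$ points in $[0,1]$, so for large $m$ there are at most $(m\ln^2m)^t$ ballots.

Let $x$ be the rounded vector, set to zero on unreported alternatives. Let $V\ge t/m$ be the true total value of the reported alternatives. Each reported $a$ satisfies
$$v(a)\le(1+\varepsilon)x(a)+\varepsilon/m\le(1+\varepsilon)x(a)+\varepsilon V/t.$$
Summing gives $V\le\frac{1+\varepsilon}{1-\varepsilon}\sum_ax(a)$. Every $b$, reported or not, satisfies $v(b)\le(1+\varepsilon)x(b)+V/t$. Lemma 1 bounds the distortion by $1+\varepsilon+\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac mt$, and $\varepsilon$ was arbitrary. $\square$

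## B A Direct Lower Bound for $m$ Ballots

**Proof of Lemma 2.** For $N\in\mathbb N$, let $\lceil Nw_i\rceil$ voters cast $P_i$. Some $c$ wins for infinitely many $N$. For any $v_i\in P_i$, divide the distortion inequality by $N$ and take the limit along these $N$. The result extends to closures by continuity. $\square$

We use the KKM lemma [13] in the following form. *Let $C_a\subseteq\Delta^m$, $a\in A$, be closed sets. If every $v\in\Delta^m$ lies in some $C_a$ with $v(a)>0$, then $\bigcap_aC_a\neq\emptyset$.*

**Proof of Theorem 3.** Let $d^*=m^2/2+1$. By Theorem 2(a), it suffices to show $d\ge d^*$.

*Structure of the ballots.* The ballot $P_a$ containing the unit valuation on $a$ has core $\{a\}$. These $m$ ballots are distinct, so there are no others. By the KKM lemma, there is $z\in\bigcap_a\overline{P_a}$, and $z(a)>0$ for every $a$.

For $a\ne b$, let $\tau_{ab}$ be the supremum of $v(b)$ over $v\in P_a$ supported within $\{a,b\}$. Every valuation supported within $\{a,b\}$ lies in $P_a\cup P_b$, so $\tau_{ab}+\tau_{ba}\ge1$.

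*An auxiliary inequality.* Put
$$\alpha=\frac m{2(m-1)},\qquad\beta=\frac{m/2-1}{(m-1)d^*+1},\qquad L(x)=\frac1{m^2}-\beta\Big(x-\frac1m\Big),$$
$$H(x)=\alpha(1-x)+\frac x{1-x}\Big(\frac1m-L(x)\Big).$$
Since $0\le\beta\le1/m^2$, the affine function $1/m-L$ is positive and nondecreasing on $[0,1)$. Hence $H$ is convex there. Also,
$$H(1/m)=\frac12+\frac1{m^2}=d^*L(1/m),\qquad H'(1/m)=-\alpha+\frac{1+\beta}{m-1}=-d^*\beta.$$
So $d^*L$ is a tangent line of $H$, and $H\ge d^*L$ on $[0,1)$.

*The weights.* For $\kappa>0$, let $w_a=\kappa L(0)/(z(a)+\kappa\beta)$. The sum $\sum_aw_a$ tends to $0$ as $\kappa\to0$. At $\kappa=1$, Jensen's inequality shows that it is at least $mL(0)/(1/m+\beta)=1$. Choose $\kappa\in(0,1]$ so that $\sum_aw_a=1$. Then
$$w_az(a)=\kappa L(w_a),\qquad\sum_aw_az(a)=\kappa/m.$$

*The valuations.* Apply Lemma 2 to these weights to obtain $c$. Fix $b\ne c$. Choose $z$ in $\overline{P_c}$ and the unit valuation in $P_b$. In every other $\overline{P_a}$, choose the valuation supported within $\{a,b\}$ that gives $b$ value $\tau_{ab}$. This yields
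$$d\,w_cz(c)\ge w_cz(b)+w_b+\sum_{a\ne b,c}w_a\tau_{ab}.\tag{2}$$
Using $\tau_{ab}+\tau_{ba}\ge1$ and then Cauchy–Schwarz,
$$\sum_{b\ne c}w_b\Big(w_b+\sum_{a\ne b,c}w_a\tau_{ab}\Big)\ge\frac12\Big((1-w_c)^2+\sum_{b\ne c}w_b^2\Big)\ge\alpha(1-w_c)^2.$$
Averaging (2) over $b\neq c$ with weights $w_b/(1-w_c)$ therefore gives
$$d\,\kappa L(w_c)\ge\frac{\kappa w_c}{1-w_c}\Big(\frac1m-L(w_c)\Big)+\alpha(1-w_c)\ge\kappa H(w_c)\ge d^*\kappa L(w_c).$$
Since $\kappa L(w_c)=w_cz(c)>0$, we conclude that $d\ge d^*$. $\square$

## C Lower Bounds Through Uniform Valuations

### C.1 Broad Families

**Proof of Lemma 3.** Let $q=\lfloor(1-2\delta)m/t\rfloor$. Since $m\ge2t/\delta$, we have $\delta q\ge1$ and $q\ge(1-3\delta)m/t$.

*Selecting ballots.* Start with $U_1=A$. At step $i=1,\dots,q$, choose a family $\mathcal F_i$ that is broad in $U_i$, and let $P_i$ be its ballot. Call an alternative *frequent* at step $i$ if it lies in more than half of the members of $\mathcal F_i$. At most $2s$ alternatives are frequent at each step. Obtain $U_{i+1}$ from $U_i$ by deleting $K_{P_i}$ and every alternative that has now been frequent $\lceil\delta q\rceil$ times.

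The total number of deletions is at most $tq+2s/\delta\le(1-\delta)m$. Thus every step can be carried out, and $T=U_{q+1}$ has at least $\delta m$ elements.

By (1), $K_{P_i}\subseteq U_i$ and $\mu(P_i)\le1/s$. The selected cores are therefore pairwise disjoint, and the selected ballots are distinct. No alternative is frequent more than $\lceil\delta q\rceil\le2\delta q$ times.

*Selecting a challenger.* Apply Lemma 2 with $w_i=1/\mu(P_i)$ to obtain $c$. If $c$ is not frequent at step $i$, at least half of the members of $\mathcal F_i$ avoid $c$. These members cover all but at most $\delta^2m\le\delta|T|$ elements of $T$. By averaging, some $b\in T$ is left uncovered at no more than $\delta q$ such steps.

Hence there is a set $I$ of at least $(1-3\delta)q\ge(1-6\delta)m/t$ steps $i$ for which some $S_i\in\mathcal F_i$ contains $b$ and avoids $c$.

*Selecting valuations.* For $i\in I$, let $v_i$ be uniform on $S_i$. For $i\notin I$, let $v_i$ minimize $v(c)$ over $\overline{P_i}$. Since $c$ lies in at most one selected core, $\sum_iw_iv_i(c)\le1$. On the other hand, $\sum_iw_iv_i(b)\ge\frac1s\sum_{i\in I}w_i$. Lemma 2 proves the claim with $\mathcal B=\{P_i:i\in I\}$. $\square$

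**Proof of Lemma 4.** The numerical hypotheses hold because $s\le\delta^5m$ and $m\ge h^{10}$. Fix $U$ with $|U|\ge\delta m$.

Form a graph on $A$ by choosing one edge inside the core of each ballot whose core has at least two elements. By (1), every nonempty independent set belongs to a ballot with a singleton core. The graph has at most $\ell m$ edges, so at most $\delta^2m/3$ vertices have degree above $6\ell/\delta^2$. Discard these vertices.

Build an independent $s$-subset of the remaining part of $U$ one vertex at a time. Each choice excludes at most $7\ell/\delta^2$ vertices, and $7\ell s/\delta^2\le7\delta^3m\le\delta^2m/3$. Every choice thus has at least
$$u:=|U|-2\delta^2m/3\ge\delta m/2$$
options, so $U$ has at least $u^s/s!$ independent $s$-subsets. A family $\mathcal F$ of at least $u^s/(\ell m\,s!)$ of them belongs to a single ballot. All members of $\mathcal F$ contain the one element of that ballot's core.

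Consider a subfamily with at least $|\mathcal F|/2$ members, covering $y$ elements. Its members share an element, so there are at most $y^{s-1}/(s-1)!$ of them. Comparing the two counts,
$$\Big(\frac yu\Big)^{s-1}\ge\frac u{2\ell ms}\ge\frac1{4hs}\ge\frac1{s^2}.$$
Therefore $y\ge u\big(1-\frac{2\ln s}{s-1}\big)$. Since $s\ge\delta^{-5}\ge10^{10}$, we have $\frac{2\ln s}{s-1}\le s^{-1/2}\le\delta^2/3$. It follows that $|U|-y\le\delta^2m$, so $\mathcal F$ is broad. $\square$

### C.2 Lower Bounds on Distortion

**Proof of Theorem 4.** All three upper bounds follow from Theorem 1. For (a), use $e^{\sigma/\ell}\le e$ and $(1-e^{-\sigma})/\sigma=\Theta(1/(1+\sigma))$. In (b), $\sigma=\ell$. In (c), eventually $\sigma=(\ln m)/\ell=o(\ell)$.

For the lower bounds, we may assume that $m$ exceeds an absolute constant, since distortion is always at least $1$. Set
$$\delta=\frac1{100\ell^2},\qquad h=100\ell^3,\qquad\Lambda=\frac m{2h^{10}},\qquad M=\lceil(1-6\delta)m\rceil,\qquad\rho=\frac{(1+\delta)d}M.$$
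Because $\ell\le\ln^2m$, we have $\Lambda>1$. Also, $d\ge(1-7\delta)\rho m$.

*The recurrence.* Let $W_0=h^5$. List the numbers $1/\mu(P)$ that exceed $W_0$, with multiplicity, as $W_1\le\dots\le W_{k'}$, where $k'\le\ell m$. Call $i\in\{0,\dots,k'\}$ *low* if $W_i<\Lambda W_0$. In particular, $0$ is low.

For low $i$, the integer $s=\lfloor W_i\rfloor+1$ satisfies $h^5\le s\le(1+\delta)W_i\le m/h^5$. Lemmas 3 and 4 supply at least $M$ ballots whose reciprocal floors all exceed $W_i$ and sum to at most $sd$. Hence, for every low $i$,
$$i+M\le k'\qquad\text{and}\qquad\frac1M\sum_{r=1}^MW_{i+r}\le\rho W_i.\tag{3}$$
In particular, $\rho\ge1$. We derive two bounds from (3). Write $\eta=\ln(2\ell)/\ell$. All implied constants below are absolute.

*First bound.* Put $Y_i=W_i$ for low $i$, and $Y_i=\Lambda W_0$ for all other integers $i\ge0$. By (3) and $\rho\ge1$, the inequality $\frac1M\sum_{r=1}^MY_{i+r}\le\rho Y_i$ holds for every $i\ge0$.

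Let $X_1,\dots,X_\ell$ be independent and uniform on $(0,1)$, and let $Z=\sum_{p=1}^{\ell}\lceil MX_p\rceil$. Each summand is uniform on $[M]$, so iterating gives $\mathbb E[Y_Z]\le\rho^\ell W_0$.

By (3), no index greater than $\ell m-M$ is low. Since $m/M\le1+7\delta$, we have $Z>\ell m-M$ whenever $\sum_p(1-X_p)<1-7\delta\ell$. This event is a simplex of volume $(1-7\delta\ell)^\ell/\ell!$. Therefore
$$\rho^\ell\ge\Lambda\,(1-7\delta\ell)^\ell/\ell!.$$
Now $\Lambda^{1/\ell}=e^{-O(\eta)}m^{1/\ell}$, and Stirling's formula gives $(\ell!)^{1/\ell}=e^{O(\eta)}\ell/e$. We obtain
$$d\ge e^{-O(\eta)}\cdot\frac{e\,m^{1+1/\ell}}\ell.\tag{4}$$

*Second bound.* Suppose $\ell\ge\sqrt{\ln m}$, so that $\sigma=(\ln m)/\ell$. Let $\theta=M\ln\Lambda/(\ell m)$, and let $i$ be the smallest index in $\{0,\dots,k'\}$ minimizing $W_ie^{-\theta i/M}$. At an index that is not low, this quantity is at least $\Lambda W_0e^{-\theta\ell m/M}=W_0$, which is its value at $0$. Hence $i$ is low.

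By minimality, $W_{i+r}\ge W_ie^{\theta r/M}$ for $r\in[M]$. So (3) gives
$$\rho\ge\frac1M\sum_{r=1}^Me^{\theta r/M}\ge\int_0^1e^{\theta x}\,dx.$$
Since $\delta\sigma\le1/(100\ell)$, we have $\theta\ge(1-6\delta)(\ln\Lambda)/\ell\ge\sigma-O(\eta)$. Consequently,
$$d\ge e^{-O(\eta)}\,m\,\frac{e^\sigma-1}\sigma=e^{-O(\eta)}\,\frac{\ell m(m^{1/\ell}-1)}{\ln m}.\tag{5}$$

The quantity $\eta$ is bounded, and tends to $0$ as $\ell\to\infty$. Thus (4) proves (b), and (a) for $\ell\le\sqrt{\ln m}$. Inequality (5) proves (c) and the rest of (a). $\square$

**Proof of Theorem 5.** The upper bound is Theorem 2(b). For each fixed integer $r\ge1$, Theorem 4(a) gives $D(m,rm)=\Omega(m^{1+1/r})$ for large $m$, and hence for all $m$ after adjusting the constant. In particular,
$$D(m,\ell m-j)\ge D(m,\ell m)=\Omega(m^{1+1/\ell}).$$
It remains to prove $D(m,\ell m-j)\ge D(j,(\ell-1)j)$ for $j\ge2$.

Take a rule with finite distortion and at most $\ell m-j$ ballots. Assign each ballot an *owner* in its core, and let $B$ consist of $j$ alternatives owning the fewest ballots. Together they own at most $(\ell-1)j$ ballots. Otherwise one of them would own at least $\ell$, as would every alternative outside $B$, and the total would exceed $(\ell-1)j+\ell(m-j)=\ell m-j$.

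A valuation supported within $B$ lies in a ballot owned by a member of $B$. If all valuations are supported within $B$, the winner also lies in $B$, since its welfare is positive. Restricting the rule to these valuations gives a rule for $j$ alternatives with at most $(\ell-1)j$ ballots and no greater distortion. $\square$

**Proof of Theorem 6.** The upper bound is Theorem 2(c). For the lower bound, fix $0<\delta\le1/100$ and let $s=\lceil\ln(4k)/\delta^2\rceil=O(\ln m)$. The numerical hypotheses of Lemma 3 hold for large $m$.

Let $|U|\ge\delta m$. A uniformly random $s$-subset of $U$ contains any given $t+1$ alternatives with probability at most $(s/(\delta m))^{t+1}$. By (1), the probability that it belongs to a ballot whose core has more than $t$ elements is therefore at most
$$k\Big(\frac s{\delta m}\Big)^{t+1}\le\Big(\frac s{\delta\ln^2m}\Big)^{t+1}\le\frac12$$
for large $m$. So some ballot with a core of at most $t$ elements receives a family $\mathcal F$ containing at least a $1/(2k)$ fraction of the $s$-subsets of $U$.

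If a subfamily with at least $|\mathcal F|/2$ members misses $y$ elements of $U$, then
$$\frac1{4k}\le\Big(1-\frac y{|U|}\Big)^s\le e^{-ys/m}.$$
Thus $y\le\delta^2m$, and $\mathcal F$ is broad.

Every term in the sum of Lemma 3 is at least $s$, so $d\ge(1-6\delta)m/t$ for large $m$. Since $\delta$ was arbitrary, the theorem follows. $\square$
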